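# Direction-Dependent Mean Estimation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of the mean of a heavy-tailed random vector from $N$ observations. Lugosi and Mendelson built an estimator whose error in every direction adapts to the variance in that direction, with a failure probability $\delta$ as small as $e^{-cN}$. They asked whether this can be done efficiently. We show that the answer depends on $\delta$. When third and second moments are equivalent, we obtain their guarantee in polynomial time for $\log(1/\delta)$ up to $N^{2/3}$, ignoring logarithmic factors. A small-ball condition alone suffices up to $\sqrt N$, and up to $N^{2/3}$ at the price of a polynomial factor in the error. Over the full range of $\delta$, the answer is negative if the planted sparse vector problem is hard. Under that hypothesis, no efficient estimator comes within any polynomial factor of the guarantee once $\log(1/\delta)\ge N^{3/4+\varepsilon}$, however many moments are assumed. This exponent decreases to $2/3$ as the number of moments decreases to two.

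## 1 Introduction

This article studies the computational cost of estimating a mean vector with an error that adapts, in all directions at once, to an unknown covariance matrix.

### 1.1 Motivation

An estimated mean is mostly used through linear functionals, such as coordinates, sums and contrasts. Their variances may differ by orders of magnitude, yet a Euclidean error bound charges the largest variance to each of them.

For Gaussian data, the empirical mean does better: it is more accurate in directions of small variance. Lugosi and Mendelson (2020) proved that this remains achievable for heavy-tailed data, under a mild equivalence of moments. Their estimator has to satisfy a constraint in every direction, and they left open whether an efficiently computable estimator can perform as well.

### 1.2 Related work

**Prescribed norms.** The optimal Euclidean rate is due to Lugosi and Mendelson (2019). Hopkins (2020) attained it in polynomial time, and Cherapanamjeri et al. (2019) gave a faster algorithm. Later work addressed leading constants (Gupta et al., 2024) and $\ell_p$ norms (Aden-Ali et al., 2026). In these results, the statistician knows the norm.

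**Unknown covariance.** Chen and Cherapanamjeri (2023) showed that a finite covariance does not suffice for Gaussian accuracy in the Mahalanobis norm, so some further assumption is needed. Under a fourth-moment equivalence, Ostrovskii and Rudi (2019) efficiently estimate a regularized covariance matrix up to constant factors. Their sample size scales as the effective dimension times $\log(1/\delta)$, which corresponds here to the range $\log(1/\delta)\lesssim\sqrt N$. Cherapanamjeri et al. (2020) obtain a better dependence on $\delta$ in operator norm, provided that eighth moments admit sum-of-squares certificates. We assume no such certificates.

**Sparse vectors in subspaces.** Spielman et al. (2012) and Demanet and Hand (2014) recover sparse vectors by linear programming. Barak et al. (2014), Hopkins et al. (2016), and Mao and Wein (2021) use sum-of-squares and spectral methods. Closest to our negative result, Diakonikolas et al. (2025) give algorithms and low-degree evidence of hardness for covariance-aware estimation from adversarially corrupted Gaussian data. Our estimators only have to handle i.i.d. data.

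### 1.3 Contributions and challenges

**Main contributions.** Write $k=\log(1/\delta)$.

- **Small-ball condition.** We attain the Lugosi–Mendelson bound in polynomial time, up to a factor of order $1+k/\sqrt N$, for $k\lesssim N^{2/3}$. Our assumption is weaker than theirs, and the dimension and the spectrum are arbitrary.
- **Higher moments.** With $q>2$ moments, we remove this factor in a range that extends polynomially beyond $\sqrt N$. The range reaches $N^{2/3}$, up to logarithms, when $q\ge3$.
- **A computational barrier.** An efficient estimator for larger $k$, even a very inaccurate one, would recover planted sparse vectors in a regime believed to be hard.

**Technical challenges.** An event of probability $e^{-k}$ can contain many extreme observations that mask one another. Recognizing them seems to require the very covariance matrix that we wish to estimate. For the lower bound, the difficulty is that an inaccurate estimate reveals almost nothing about a hidden direction. We extract this direction from many adaptive calls to the estimator.

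### 1.4 Outline

Section 2 states the objectives and the algorithms. Section 3 gives the positive results and Section 4 the negative one. Section 5 lists what remains open. The proofs omitted from the main body are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the order of positive semi-definite matrices. The positive constants $c,C$ depend only on the parameters of the moment assumption in force, and may change from line to line.

## 2 Objectives and methodology

**Setting.** We observe i.i.d. copies $X_1,\dots,X_N$ of $X\in\mathbb R^d$, with mean $\mu$ and covariance matrix $\Sigma$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d$. For an integer $k\ge1$, we set
$$\sigma(u)=\sqrt{u^\top\Sigma u},\qquad T_k=\sum_{i>k}\lambda_i .$$

**Assumption 1.** For all $u$, we have $\sigma(u)\le\kappa_1\,\mathbb E|\langle X-\mu,u\rangle|$.

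**Assumption 2.** For some $q>2$ and all $u$, we have $(\mathbb E|\langle X-\mu,u\rangle|^q)^{1/q}\le\kappa\,\sigma(u)$.

The parameters $\kappa_1,\kappa\ge 1$ and $q$ are known. Assumption 2 is the one made by Lugosi and Mendelson. By Hölder's inequality, it implies Assumption 1 with $\kappa_1=\kappa^{q/(q-2)}$.

### 2.1 Objectives, part 1: accuracy in every direction

**Definition 1.** An estimator has *overhead* $\omega$ at *level* $k$ over a class of laws if, for each law in the class, with probability at least $1-e^{-k}$,
$$\langle\hat\mu-\mu,u\rangle\le\omega\left(\sigma(u)\sqrt{\frac kN}+\sqrt{\frac{T_k}N}\right)\qquad\text{for all unit vectors }u .$$

Up to rescaling $k$ by a constant, Theorem 1 of Lugosi and Mendelson (2020) provides a constant overhead under Assumption 2 at every level $k\le cN$.

### 2.2 Objectives, part 2: running time

The running time should be polynomial in $N$ and $d$. Algorithms work with real numbers and may draw uniform and Gaussian variables. Eigendecompositions, linear programs and semidefinite programs of polynomial size count as polynomial-time operations.

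We use the following result as a subroutine.

**Fact 1 (Hopkins, 2020).** There are universal constants $c_0,C_0$ and a polynomial-time estimator $\mathcal E$ with the following property. Given $1\le t\le c_0n$ and $n$ i.i.d. observations with an unknown covariance matrix $\Sigma'$, its Euclidean error is at most
$$C_0\left(\sqrt{\operatorname{Tr}(\Sigma')/n}+\sqrt{\|\Sigma'\|\,t/n}\right)$$
with probability at least $1-e^{-t}$.

### 2.3 Methodology: project, learn a metric, estimate

We fix
$$p=\frac1{8\kappa_1^2},\qquad t=3k,\qquad D=\lceil2048\,p^{-3}t\rceil,\qquad J=\lceil\log_2N\rceil .$$
A *difference* is a vector $Y=(X-X')/\sqrt2$ formed from two observations. Distinct differences use disjoint pairs.

> **Algorithm 1: the estimator**
> 1. Split the sample into three parts of size $\lfloor N/3\rfloor$.
> 2. Let $V$ be the span of $D$ differences from the first part, and $\Pi$ the orthogonal projection onto $V$.
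> 3. Form the projected differences $Z=\Pi Y$ of the second part, and compute an operator $G$ on $V$.
>    - *Basic version:* apply Algorithm 2.
>    - *Refined version:* form $J+1$ batches of equal size. Apply Algorithm 2 to the first, then Algorithm 3 to each of the others in turn.
> 4. Using the third part, return
> $$\hat\mu=G^{1/2}\,\mathcal E\big((G^{-1/2}\Pi X_i)_i\big)+\mathcal E\big((X_i-\Pi X_i)_i\big).$$

The first call to $\mathcal E$ takes place in $V$. If $G$ is singular on $V$, the output is $0$.

> **Algorithm 2: trimming** (input $Z_1,\dots,Z_n\in V$)
> 1. Set $S=\{1,\dots,n\}$ and $\tau=23\sqrt D/(p^2n)$.
> 2. While some $i\in S$ and $u\in V$ satisfy $|\langle Z_i,u\rangle|>\tau\sum_{j\in S}|\langle Z_j,u\rangle|$, remove $i$ from $S$.
> 3. Return $G=\frac{16}{p^2n}\sum_{j\in S}Z_jZ_j^\top$.

For a given $i$, the test in step 2 is a linear program: minimize $\sum_{j\in S}|\langle Z_j,u\rangle|$ subject to $\langle Z_i,u\rangle=1$. This is the program of Demanet and Hand (2014). We iterate it in the manner of the outlier removal of Dunagan and Vempala (2004).

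Algorithm 3 relies on Assumption 2, and uses
$$r=\min\{q,3\}-2,\qquad R=\sqrt{16D/p},\qquad \xi=\frac{16}{p}\left(\frac{\sqrt2\,\kappa}{R}\right)^{r+2}.$$

> **Algorithm 3: refinement** (input $G$ and fresh $Z_1,\dots,Z_n\in V$)
> 1. Set $z_j=G^{-1/2}Z_j$ and $S=\emptyset$.
> 2. For $j=1,\dots,n$, let $E_{ij}=R^{-2r-2}\,|\langle z_i,z_j\rangle|^r\,z_jz_j^\top$ for $i\in S$. If
> $$|z_j|\le R\qquad\text{and}\qquad\sum_{i\in S}\operatorname{Tr}(e^{M_i}E_{ij})\le\xi\sum_{i\in S}\operatorname{Tr}(e^{M_i}),$$
> then add $E_{ij}$ to $M_i$ for each $i\in S$, add $j$ to $S$, and set $M_j=0$.
> 3. Return $G'=\frac{16}{p^2n}\sum_{j\in S}Z_jZ_j^\top$.

Each accepted point serves as a pivot that turns a higher moment into a matrix norm. Related devices appear in approximation algorithms for $2\to q$ norms (Hopkins and Tiegel, 2026). The trace-exponential potential comes from Ahlswede and Winter (2002).

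## 3 Analysis of the estimators

### 3.1 Guarantees under a small-ball condition

**Theorem 1.** Under Assumption 1, the basic version has overhead $C(1+k/\sqrt N)$ at every level $k\le cN^{2/3}$.

The first ingredient reduces the problem to dimension $D$. It is a heavy-tailed version of known bounds on random sections of ellipsoids (see Hinrichs et al., 2021).

**Lemma 1 (projection).** With probability at least $1-e^{-t}$, the matrix $\Sigma'=(I-\Pi)\Sigma(I-\Pi)$ satisfies $\|\Sigma'\|\le T_k/k$ and $\operatorname{Tr}(\Sigma')\le2T_k$.

From now on we condition on $V$, and denote by $\Gamma$ the operator $\Pi\Sigma\Pi$ on $V$. Almost surely $V$ lies in the range of $\Sigma$, so $\Gamma$ is positive definite.

**Lemma 2 (trimming).** If $n\ge2048\,p^{-3}D^{3/2}$, then with probability at least $1-3e^{-t}$, Algorithm 2 returns $G$ such that
$$\Gamma\preceq G\preceq C(1+D^2/n)\,\Gamma .$$

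*Proof of Theorem 1.* For $c$ small enough, the sample sizes meet the requirements of both lemmas and of Fact 1. Suppose that the conclusion of Lemma 1 holds and that $\Gamma\preceq G\preceq\omega^2\Gamma$ for some $\omega\ge1$.

Write $\hat\mu-\mu=e_1+e_2$, where $e_1\in V$ is the error on $\Pi\mu$ and $e_2$ is the error on $\mu-\Pi\mu$. The covariance of $G^{-1/2}\Pi X$ is at most the identity, in dimension at most $D$. By Fact 1, with probability at least $1-2e^{-t}$,
$$|G^{-1/2}e_1|\le C\sqrt{k/N}\qquad\text{and}\qquad|e_2|\le C\sqrt{T_k/N}.$$
For a unit vector $u$, it follows that
$$\langle e_1,u\rangle\le|G^{-1/2}e_1|\,|G^{1/2}\Pi u|\le C\omega\sqrt{k/N}\;\sigma(\Pi u).$$
Moreover, $\sigma(\Pi u)\le\sigma(u)+\sigma(u-\Pi u)\le\sigma(u)+\sqrt{T_k/k}$. The overhead is therefore $C\omega$.

Lemma 2 allows $\omega=C(1+k/\sqrt N)$. The total failure probability is at most $6e^{-3k}\le e^{-k}$. ∎

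### 3.2 Stronger guarantees under a moment equivalence

**Theorem 2.** Under Assumption 2, a constant overhead is achievable in polynomial time at every level
$$k\le c\left(\frac N{\log^2N}\right)^{2/(6-\min\{q,3\})}.$$

The reason is that each refinement halves the excess of $G$ over a constant multiple of $\Gamma$.

**Lemma 3 (refinement).** Under Assumption 2, there is a constant $C_1$ with the following property. If $G\succeq\Gamma$, $n\ge 3$ and $n\ge C_1D^{2-r/2}\log n$, then with probability at least $1-3e^{-t}$, Algorithm 3 returns $G'$ such that
$$\Gamma\preceq G'\preceq224\,p^{-2}\,\Gamma+\tfrac12G .$$

*Proof of Theorem 2.* If $k\le\sqrt N$, Theorem 1 suffices. Otherwise, we use the refined version. Its batches have size of order $N/\log N$, and $2-r/2=(6-\min\{q,3\})/2\ge3/2$. Hence Lemmas 2 and 3 apply when $c$ is small enough.

The first batch gives $\Gamma\preceq G\preceq CN\,\Gamma$. After $J$ refinements,
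$$\Gamma\preceq G\preceq\big(448\,p^{-2}+2^{-J}CN\big)\Gamma\preceq C\,\Gamma .$$
We conclude as for Theorem 1, now with a constant $\omega$. The failure probability is at most $(6+3J)e^{-3k}$, which is below $e^{-k}$ because $k>\sqrt N$. ∎

## 4 Analysis of the computational barrier

### 4.1 Hardness results: additional assumption

Fix exponents
$$1<\alpha<2\qquad\text{and}\qquad 3\alpha/2-1<\beta<\alpha,\tag{1}$$
and let $n=\lceil d^\alpha\rceil$ and $s=\lfloor d^\beta\rfloor$. An instance of the *planted sparse vector problem* is specified by a unit vector $u_*\in\mathbb R^d$ and a vector $v\in\mathbb R^n$ with at most $s$ nonzero entries and $|v|^2\le2n$. The input consists of the rows
$$x_i=v_iu_*+g_i,\qquad g_i\ \text{i.i.d.}\ \mathcal N(0,I-u_*u_*^\top),\qquad i=1,\dots,n .$$
The columns of the input matrix thus span a random subspace containing $v$.

**Hypothesis 1.** For all $\alpha,\beta$ satisfying (1), no polynomial-time algorithm outputs $\pm u_*$ with probability tending to one as $d\to\infty$, uniformly over $(u_*,v)$.

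This hypothesis is unproved, and we have three reasons to adopt it.

First, in terms of the density $\rho=s/n$, condition (1) says that $d\rho$ exceeds $\sqrt n$ by a polynomial factor. The spectral method of Mao and Wein (2021) succeeds when $d\rho\ll\sqrt n$. They prove that low-degree polynomials fail even at detection when $d\rho\gg\sqrt n$, and they present this as evidence that Bernoulli–Gaussian vectors cannot be recovered efficiently.

Second, Hypothesis 1 is weaker than that prediction, since it only excludes exact recovery of every sparse vector.

Third, the known lattice attacks (Zadik et al., 2022) require the entries of $v$ to be discrete.

### 4.2 Hardness results: no polynomial overhead

Let $\theta_q=4/(8-q)$ for $2<q<8/3$, and $\theta_q=3/4$ for $q\ge8/3$.

**Theorem 3.** For every $q>2$, there is a constant $\kappa_q$ such that the following holds under Hypothesis 1. Fix $\theta\in(\theta_q,1)$ and an integer $A\ge1$, and let $k=\lceil N^\theta\rceil$. No polynomial-time estimator has overhead $N^A$ at level $k$, for all large $N$ and all $d\le k/\log N$, over the laws satisfying Assumption 2 with parameters $(q,\kappa_q)$.

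In these dimensions, any tail sum of eigenvalues starting at a constant multiple of $k$ vanishes. The theorem therefore excludes an efficient version of the Lugosi–Mendelson theorem, whatever its constants.

*Sketch of proof.* Most rows are orthogonal to $u_*$. Given a vector $a$, we rescale rows so that they lie on the hyperplane $\langle y,a\rangle=1$, and we add a little noise. The exceptional rows can then be explained as a rare event under a law satisfying Assumption 2.

This law has a tiny variance along both $a$ and $u_*$. The estimator must thus return a vector $b$ with $\langle b,a\rangle\approx1$ and $\langle b,u_*\rangle\approx0$. Projecting $a$ onto $b^\perp$ shortens it and barely changes its component along $u_*$. Repeating this step produces a vector well correlated with $u_*$, from which a linear program recovers $u_*$ exactly. Appendix B gives the full proof.

**Corollary 1.** Under Hypothesis 1, the exponent $2/3$ is the threshold for polynomial overhead in polynomial time at level $k=\lceil N^\theta\rceil$. Such an overhead is achievable for all $(q,\kappa)$ if $\theta<2/3$, and is not if $2/3<\theta<1$.

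This follows from Theorems 1 and 3, because $\theta_q\to2/3$ as $q\to2$.

## 5 Discussion and future work

The table summarizes what polynomial-time estimators achieve when $\log(1/\delta)=N^\theta$. Without a constraint on time, a constant overhead is achievable for all $\theta<1$.

| Moments | Constant overhead | Polynomial overhead | Neither, under Hypothesis 1 |
|---|---|---|---|
| $2<q<8/3$ | $\theta<2/(6-q)$ | $\theta<2/3$ | $\theta>4/(8-q)$ |
| $8/3\le q<3$ | $\theta<2/(6-q)$ | $\theta<2/3$ | $\theta>3/4$ |
| $q\ge3$ | $\theta<2/3$ | $\theta<2/3$ | $\theta>3/4$ |

The positive results are unconditional. The negative one rests on an average-case hypothesis, and we do not know how to derive it from a worst-case assumption. We also do not determine the critical exponent for a fixed $q$; for $q\ge3$, it lies between $2/3$ and $3/4$.

## Appendices

The new arguments come first and the standard ones last.

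- Appendix A analyzes the trimming and the refinement.
- Appendix B proves the hardness result.
- Appendix C proves the uniform deviation bounds and the projection lemma.

## A Proofs of the covariance bounds (Lemmas 2 and 3)

We use two uniform bounds, proved in Appendix C.

**Lemma 4.** If $n\ge2048\,p^{-3}D$, then with probability at least $1-2e^{-t}$, every nonzero $u\in V$ has the following properties.

(a) At least $pn/2$ indices satisfy $|\langle Z_j,u\rangle|\ge\sqrt p\,\sigma(u)/2$.

(b) At most $14D$ indices satisfy $\langle Z_j,u\rangle^2>\sigma(u)^2n/D$. The sum of $\langle Z_j,u\rangle^2$ over the other indices is at most $14n\,\sigma(u)^2$.

By (a), every set $S$ that omits at most $pn/4$ indices satisfies, for all $u\in V$,
$$\sum_{j\in S}|\langle Z_j,u\rangle|\ge\frac{p^{3/2}n}8\,\sigma(u)\qquad\text{and}\qquad\frac{16}{p^2n}\sum_{j\in S}\langle Z_j,u\rangle^2\ge\sigma(u)^2.\tag{2}$$

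### A.1 Proof of Lemma 2

Call $i$ *short* if $Z_i^\top\Gamma^{-1}Z_i\le8D/p$. By Markov's inequality, an index fails to be short with probability at most $p/8$. By Hoeffding's inequality, at most $pn/4$ indices fail, except with probability $e^{-np^2/32}\le e^{-t}$. We work on this event and on that of Lemma 4.

**Lower bound.** Suppose that $S$ contains all short indices. For a short $i$ and any $u\in V$, (2) gives
$$|\langle Z_i,u\rangle|\le\sqrt{8D/p}\;\sigma(u)\le\tau\,\frac{p^{3/2}n}8\,\sigma(u)\le\tau\sum_{j\in S}|\langle Z_j,u\rangle| .$$
By induction, no short index is ever removed. The second part of (2) then yields $G\succeq\Gamma$.

**Upper bound.** Consider the final set $S$, fix $u\in V$ with $\sigma(u)=1$, and let $F=\sum_{j\in S}|\langle Z_j,u\rangle|$. Each term of this sum is at most $\tau F$. By (b) and the Cauchy–Schwarz inequality,
$$F\le14D\tau F+\sqrt{14}\,n .$$
The assumption on $n$ ensures that $14D\tau\le1/2$, so $F\le8n$. Each term is therefore at most $8\tau n=184\,p^{-2}\sqrt D$. Using (b) again,
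$$\sum_{j\in S}\langle Z_j,u\rangle^2\le14n+14\cdot184^2\,p^{-4}D^2 .\qquad∎$$

### A.2 Proof of Lemma 3

**Step 1: few points are rejected.** Since $G\succeq\Gamma$, the covariance of $z_j$ is at most the identity. Thus $\mathbb P(|z_j|>R)\le p/16$.

By Assumption 2, the $L_{r+2}$ norm of $\langle z_j,w\rangle$ is at most $\sqrt2\kappa|w|$ for every $w\in V$. Condition on $z_1,\dots,z_{j-1}$. For $i\in S$ and a unit vector $w$, Hölder's inequality gives
$$\mathbb E\big[|\langle z_i,z_j\rangle|^r\langle z_j,w\rangle^2\big]\le(\sqrt2\kappa)^{r+2}R^r .$$
Equivalently, $\mathbb E[E_{ij}]\preceq(p\xi/16)\,I$. By Markov's inequality, the second test fails with conditional probability at most $p/16$.

Each point is thus rejected with conditional probability at most $p/8$. By the Azuma–Hoeffding inequality, at most $pn/4$ points are rejected, except with probability $e^{-np^2/32}\le e^{-t}$. We work on this event and on that of Lemma 4. Then (2) gives $G'\succeq\Gamma$.

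**Step 2: the matrices $M_i$ stay small.** Let $\Phi=\sum_{i\in S}\operatorname{Tr}(e^{M_i})$. When $j$ is accepted, we have $0\preceq E_{ij}\preceq I$, so that $e^{E_{ij}}\preceq I+2E_{ij}$. By the Golden–Thompson inequality,
$$\operatorname{Tr}(e^{M_i+E_{ij}})\le\operatorname{Tr}(e^{M_i})+2\operatorname{Tr}(e^{M_i}E_{ij}).$$
The new value of $\Phi$ is thus at most $(1+2\xi)\Phi+D$. At termination $\Phi\le nDe^{2\xi n}$, whence $\|M_i\|\le\log(nD)+2\xi n$ for all $i\in S$.

Fix a unit vector $w\in V$ and let $y_j=\langle z_j,w\rangle$. For $i,j\in S$, we have $|\langle z_i,z_j\rangle|\le R^{2-2r}|\langle z_i,z_j\rangle|^r$. Consequently, for every $i\in S$,
$$\sum_{j\in S,\ j>i}|\langle z_i,z_j\rangle|\,y_j^2\le R^4\|M_i\|\le H,\qquad\text{where }H=C\big(D^2\log n+nD^{1-r/2}\big).\tag{3}$$

**Step 3: large values contribute little.** Let $\eta=p^2/480$, and define
$$B=\{j\in S:y_j^2>\eta n/D\},\qquad W=\sum_{j\in B}y_j^2=\Big\langle w,\sum_{j\in B}y_jz_j\Big\rangle .$$
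For $i,j\in B$, we have $|y_iy_j|\le y_i^2y_j^2\,D/(\eta n)$. Together with (3), this gives
$$W^2\le\Big|\sum_{j\in B}y_jz_j\Big|^2\le R^2W+\frac{2D}{\eta n}\sum_{i\in B}y_i^2\sum_{j\in B,\ j>i}|\langle z_i,z_j\rangle|\,y_j^2\le W\left(R^2+\frac{2DH}{\eta n}\right).$$
Therefore
$$W\le C\left(D+\frac{D^3\log n}n+D^{2-r/2}\right).$$
Since $2-r/2\ge3/2$, the right-hand side is at most $\eta n$ when $C_1$ is large enough.

**Step 4: conclusion.** Let $u=G^{-1/2}w$, so that $y_j=\langle Z_j,u\rangle$ and $u^\top Gu=1$. Among the at most $14D$ exceptional indices of (b), those in $S\setminus B$ contribute at most $\eta n/D$ each. Hence
$$\sum_{j\in S}y_j^2\le14n\,\sigma(u)^2+14\eta n+W\le14n\,\sigma(u)^2+15\eta n .$$
Multiplying by $16/(p^2n)$ gives $u^\top G'u\le224\,p^{-2}\sigma(u)^2+1/2$. ∎

## B Proof of the hardness result (Theorem 3)

Set $K=\sqrt q+3$, $\kappa_0=10^4K^2$ and $\kappa_q=4\kappa_0$. We assume that an estimator as in the theorem exists, and we use it to contradict Hypothesis 1. Throughout, $d$ is large enough, and asymptotic notation may depend on $q$, $A$ and the exponents.

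Pick $\vartheta\in(\theta_q,\theta)$ and let
$$N=\lceil d^{1/\vartheta}\rceil,\qquad k=\lceil N^\theta\rceil,\qquad\Lambda=d^{2A+2},\qquad\gamma=\Lambda^{-6}.$$
Then $N\le d^2$ and $d\log d=o(k)$. Since $T_k=0$ and $k\le N$, the assumed guarantee implies, with probability at least $1-e^{-k}$,
$$|\langle\hat\mu-\mu,w\rangle|\le N^A\sigma(w)\qquad\text{for all }w\in\mathbb R^d.\tag{4}$$

### B.1 High confidence implies robustness

The next lemma relies on a change of measure, a standard tool for heavy-tailed lower bounds (see Devroye et al., 2016).

**Lemma 5.** Let $P_0$ satisfy Assumption 2 with parameters $(q,\kappa_0)$ and have $\mathbb E|y|^2\le(40d)^2$. Denote its mean by $\mu_0$ and its directional standard deviations by $\sigma_0$.

Consider $N$ points, of which $m\le10d$ are deterministic with norm at most $40d$, while the others are independent with law $P_0$. Add independent $\mathcal N(0,\gamma^2I)$ noise to each point, and let $b$ be the output of the estimator. With probability at least $1-e^{-k/2}$,
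$$|\langle b-\mu_0,w\rangle|\le N^A\sigma_0(w)+\Lambda^{-5}|w|\qquad\text{for all }w .$$

*Proof.* Let $Q$ be uniform over the deterministic points, or concentrated at $0$ if $m=0$. Let $\pi=(\gamma/(80d))^q$ and
$$P=\big((1-\pi)P_0+\pi Q\big)*\mathcal N(0,\gamma^2I).$$
Denote the mean and the directional standard deviations of $P$ by $\mu$ and $\sigma$.

Fix a unit vector $w$. Under $Q$, we have $|\langle y-\mu_0,w\rangle|\le80d$. Hence the $L_q(P)$ norm of $\langle y-\mu_0,w\rangle$ is at most $\kappa_0\sigma_0(w)+(1+\sqrt q)\gamma$, and centering at most doubles it. In addition,
$$\tfrac12\sigma_0(w)^2+\gamma^2\le\sigma(w)^2\le\big(\sigma_0(w)+2\gamma\big)^2\qquad\text{and}\qquad|\mu-\mu_0|\le\gamma .$$
So $P$ satisfies Assumption 2 with constant $2(\sqrt2\kappa_0+1+\sqrt q)\le\kappa_q$. Moreover, (4) for $P$ implies the claimed inequality, because $3N^A\gamma\le\Lambda^{-5}$.

After adding the noise, the law of a point drawn from $P_0$ is at most $P/(1-\pi)$, and that of a deterministic point is at most $(N/\pi)P$. Since $(1-\pi)^{-N}\le2$, inequality (4) fails on our sample with probability at most
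$$2(N/\pi)^me^{-k}=e^{-k+O(d\log d)}\le e^{-k/2}.\qquad∎$$

### B.2 From an estimator to an oracle

Write $\bar w=w-\langle w,u_*\rangle u_*$. A *query* is a point $a$ of the grid $\Lambda^{-3}\mathbb Z^d$. It is *admissible* if $|a|\le2$ and $|\bar a|\ge1/2$. An answer $b$ is *correct* if
$$|b|\le\Lambda,\qquad|\langle b,u_*\rangle|\le\Lambda^{-5},\qquad|\langle b,a\rangle-1|\le2\Lambda^{-5}.\tag{5}$$

A law $\nu$ on $u_*^\perp$ is *regular* if, for all $w\in\mathbb R^d$,

(R1) $\quad(\mathbb E_\nu|\langle x,w\rangle|^q)^{1/q}\le K|\bar w|$;

(R2) $\quad\nu\big(|\langle x,w\rangle|\ge|\bar w|/20\big)\ge0.9$.

The standard Gaussian law on $u_*^\perp$ is regular, and even satisfies (R2) with $0.96$ in place of $0.9$. Define the slice
$$\mathcal S_a=\{x:1/40\le|\langle x,a\rangle|\le8K\},$$
and let $\nu_a$ be the law of $y=x/\langle x,a\rangle$ given $x\in\mathcal S_a$.

**Lemma 6.** If $\nu$ is regular and $a$ is admissible, then $\nu(\mathcal S_a)\ge0.8$, and $P_0=\nu_a$ meets the requirements of Lemma 5. For this choice, the conclusion of Lemma 5 implies (5).

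*Proof.* By (R2), the lower constraint defining $\mathcal S_a$ fails with probability at most $0.1$. By Markov's inequality, the upper one fails with probability at most $1/16$. This proves the first claim, using (R1) only with exponent $2$. It also follows that $\mathbb E|y|^2\le2000K^2d\le(40d)^2$.

Fix $w$ and let $h=w-\langle\mu_0,w\rangle a$. Then
$$\langle y-\mu_0,w\rangle=\frac{\langle x,h\rangle}{\langle x,a\rangle}.$$
By (R1), the $L_q$ norm of this variable is at most $50K|\bar h|$. By (R2), its absolute value is at least $|\bar h|/(160K)$ with probability at least $0.7$. Its $L_2$ norm is therefore at least $|\bar h|/(200K)$, and Assumption 2 holds with constant $\kappa_0$.

Finally, $\langle y,u_*\rangle=0$ and $\langle y,a\rangle=1$ almost surely, which gives the last two inequalities in (5). The first one holds because $|b|\le40d(1+N^A)+1\le\Lambda$. ∎

### B.3 Implementation on a planted instance

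We distinguish two cases.

- **Case 1: $q<8/3$.** Take $\alpha=q/2$ and $\beta=\alpha+1-1/\vartheta$. Condition (1) holds because $4/(8-q)<\vartheta<1$.
- **Case 2: $q\ge8/3$.** Take any $\alpha\in(1/\vartheta,4/3)$ and $\beta=1$. Condition (1) holds, and $N=o(n)$.

Let $\mathcal I=\{i:v_i=0\}$, so that $|\mathcal I|\ge n/2$. The other rows are called *outliers*. Let $\mathbf g$ be the matrix with rows $g_i$, and $\hat\nu$ the empirical law of $(x_i)_{i\in\mathcal I}$. With probability $1-o(1)$, uniformly over $(u_*,v)$, the input is *typical* in the following sense:

(i) all rows have norm at most $d$, and $\|\mathbf g\|\le3\sqrt n$;

(ii) $\hat\nu$ satisfies (R2);

(iii) in Case 1, $\hat\nu$ satisfies (R1).

Property (i) follows from standard Gaussian bounds and $\alpha<2$. Property (ii) follows from uniform convergence over slabs, whose VC dimension is $O(d)=o(n)$. For (iii), the Chevet–Gordon inequality (Gordon, 1985) and Gaussian concentration give, with probability at least $1-e^{-d/2}$,
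$$\sup_{|w|=1}\Big(\sum_{i\in\mathcal I}|\langle g_i,w\rangle|^q\Big)^{1/q}\le\sqrt q\,|\mathcal I|^{1/q}+2\sqrt d .$$
The right-hand side is at most $K|\mathcal I|^{1/q}$, since $|\mathcal I|\ge d^{q/2}/2$.

In both cases, (i) implies (R1) with exponent $2$ for $\hat\nu$, because $18\le K^2$. On a typical input, every admissible slice therefore contains at least $0.4n$ rows.

To answer a query $a$, we select $N$ rows in $\mathcal S_a$, map each row $x$ to $x/\langle x,a\rangle$, add fresh noise as in Lemma 5, and run the estimator with fresh randomness. On a typical input, the mapped outliers have norm at most $40d$. The selection depends on the case.

**Selection in Case 1.** We sample uniformly with replacement among the rows in $\mathcal S_a$. Fix a typical input and an admissible query. The number of outliers drawn is binomial with mean at most $Ns/(0.4n)\le5d$, so it exceeds $10d$ with probability at most $e^{-d}$.

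Given the positions and values of these outliers, the other mapped points are i.i.d. with law $\hat\nu_a$. By Lemmas 5 and 6, the answer is incorrect with probability at most $e^{-d}+e^{-k/2}$.

**Selection in Case 2.** We take the first $N$ rows in $\mathcal S_a$. They include at most $s=d$ outliers. Since queries will depend on the input, we need a bound that holds for all of them at once.

Fix an admissible $a$. Condition on the outlier rows and on the set of indices whose rows lie in $\mathcal S_a$. The selected rows from $\mathcal I$ are then independent Gaussian vectors conditioned on $\mathcal S_a$. If the outliers have norm at most $d$ and the slice contains at least $N$ rows, Lemmas 5 and 6 apply with $\nu$ Gaussian.

Let $\varphi_a$ be the conditional probability of an incorrect answer given the input, set to zero on atypical inputs. We have just shown that $\mathbb E\varphi_a\le e^{-k/2}$. There are at most $(4\Lambda^3+1)^d=e^{o(k)}$ admissible queries. By Markov's inequality, $\max_a\varphi_a\le e^{-k/6}$ with probability $1-o(1)$.

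In both cases, we conclude as follows. In any adaptive sequence of polynomially many queries, all admissible ones are answered correctly with probability $1-o(1)$. We now assume that this happens and that the input is typical.

### B.4 From the oracle to exact recovery

**Finding a correlated vector.** For each canonical basis vector $w_0$, we perform $\Lambda^3$ steps. At step $\ell$, we query the grid point $a_\ell$ nearest to $w_\ell/|w_\ell|$, receive $b_\ell$, and set
$$w_{\ell+1}=w_\ell-\frac{\langle w_\ell,b_\ell\rangle}{|b_\ell|^2}\,b_\ell .$$
A run stops early if one of its operations is undefined. We claim that some iterate $f$ satisfies
$$|\langle f,u_*\rangle|>|f|/2.\tag{6}$$

Suppose not, and consider a run with $|\langle w_0,u_*\rangle|\ge d^{-1/2}$. Rounding moves $w_\ell/|w_\ell|$ by at most $\Lambda^{-2}$, so $a_\ell$ is admissible. By (5),
$$\langle b_\ell,w_\ell\rangle\ge(1-2\Lambda^{-5}-\Lambda^{-1})\,|w_\ell|\ge|w_\ell|/2 .$$
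In particular, $1/2\le|b_\ell|\le\Lambda$. Since $|w_\ell|\le1$, we obtain
$$|w_{\ell+1}|^2\le\Big(1-\frac1{4\Lambda^2}\Big)|w_\ell|^2\qquad\text{and}\qquad|\langle w_{\ell+1}-w_\ell,u_*\rangle|\le2\Lambda^{-5}.$$
By induction, $|\langle w_\ell,u_*\rangle|\ge d^{-1/2}-2\Lambda^{-2}$ throughout, and the run does not stop early. But its last iterate has norm at most $e^{-\Lambda/8}$, which is a contradiction.

**Recovering $u_*$.** For each nonzero iterate $f$, we minimize $\sum_i|\langle x_i,w\rangle|$ subject to $\langle f,w\rangle=1$. If $f$ satisfies (6), the unique minimizer is $w_*=u_*/\langle f,u_*\rangle$.

Indeed, let $h\ne0$ satisfy $\langle f,h\rangle=0$. Then (6) gives $|\langle h,u_*\rangle|\le2|\bar h|$, so $\bar h\neq 0$. By (i), (ii) and the Cauchy–Schwarz inequality, the objective at $w_*+h$ exceeds its value at $w_*$ by at least
$$\sum_{i\in\mathcal I}|\langle x_i,h\rangle|-\sum_{i\notin\mathcal I}|\langle x_i,h\rangle|\ \ge\ \frac n{50}|\bar h|-\sqrt s\,\big(2|v|+\|\mathbf g\|\big)|\bar h|\ \ge\ \Big(\frac n{50}-6\sqrt{sn}\Big)|\bar h|\ >\ 0 .$$

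Among the solutions found, we select any $w$ that is orthogonal to all but at most $s$ rows, and output $w/|w|$. The vector $w_*$ passes this test. By (ii), only multiples of $u_*$ can pass it.

The procedure makes at most $d\Lambda^3$ calls to the estimator and solves polynomially many linear programs. It thus recovers $\pm u_*$ in polynomial time with probability $1-o(1)$, contradicting Hypothesis 1. ∎

## C Proofs of the uniform bounds (Lemmas 1 and 4)

We follow the small-ball method (Koltchinskii and Mendelson, 2015). Its ingredients may be found in Boucheron et al. (2013).

A difference $Y$ is centered with covariance $\Sigma$. By Jensen's inequality and Assumption 1, $\mathbb E|\langle Y,u\rangle|\ge\sigma(u)/(\sqrt2\kappa_1)$. The Paley–Zygmund inequality then gives
$$\mathbb P\big(|\langle Y,u\rangle|\ge\sqrt p\,\sigma(u)\big)\ge p.\tag{7}$$

For $\rho\ge0$, define
$$\Delta_\rho=\sum_{i:\,\lambda_i>0}\frac{\lambda_i}{\lambda_i+\rho},\qquad U_\rho=\{u:\sigma(u)=1,\ \rho|u|^2\le1\}.$$
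Let $\phi$ be $L$-Lipschitz with $\phi(0)=0$. Every $u\in U_\rho$ satisfies $u^\top(\Sigma+\rho I)u\le2$. Symmetrization, contraction and the Cauchy–Schwarz inequality therefore yield
$$\mathbb E\sup_{u\in U_\rho}\Big|\sum_{j=1}^n\phi(\langle Y_j,u\rangle)-n\,\mathbb E\phi(\langle Y,u\rangle)\Big|\le4L\sqrt{2n\Delta_\rho}.\tag{8}$$
When $\rho=0$, the factor $2$ under the square root may be omitted.

Take $\phi(y)=\min\{1,(2|y|/\sqrt p-1)_+\}$, so that $L=2/\sqrt p$. By (7), the expectation of $\phi(\langle Y,u\rangle)$ is at least $p$ on $U_\rho$. Suppose that $n\ge2048\,p^{-3}\max\{\Delta_\rho,t\}$. Then the bound in (8) is at most $pn/4$. By the bounded differences inequality, the supremum exceeds its mean by more than $pn/4$ with probability at most $e^{-t}$. Hence, with probability at least $1-e^{-t}$,
$$\#\{j:|\langle Y_j,u\rangle|\ge\sqrt p/2\}\ge pn/2\qquad\text{for all }u\in U_\rho .\tag{9}$$

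### C.1 Proof of Lemma 1

Take $\rho=T_k/k$. Then $\Delta_\rho\le2k\le t$; this includes the case $\rho=0$, where $\Sigma$ has rank at most $k$. So (9) applies with $n=D$, and shows that $U_\rho$ does not meet $V^\perp$.

Thus $\sigma(u)^2\le\rho|u|^2$ on $V^\perp$, that is, $\|\Sigma'\|\le\rho$. By interlacing, the $i$-th eigenvalue of $\Sigma'$ is at most $\min\{\lambda_i,\rho\}$. Therefore $\operatorname{Tr}(\Sigma')\le k\rho+T_k=2T_k$. ∎

### C.2 Proof of Lemma 4

The vectors $Z_j$ satisfy (7) for $u\in V$. We may thus apply (8) and (9) to them, with $\rho=0$ and $\Delta_0=\dim V\le D$. Part (a) is then (9).

For part (b), take $\phi(y)=\min\{1,Dy^2/n\}$, so that $L=2\sqrt{D/n}$, and let
$$W=\sup_{u\in V,\ \sigma(u)=1}\ \sum_{j=1}^n\phi(\langle Z_j,u\rangle).$$
By (8), $\mathbb EW\le D+8D=9D$. As a supremum of sums of independent $[0,1]$-valued terms, $W$ is self-bounding. Consequently (Boucheron et al., 2013, Theorem 6.12),
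$$\mathbb P(W\ge\mathbb EW+x)\le\exp\Big(-\frac{x^2}{2\,\mathbb EW+2x/3}\Big).$$
With $x=5D$, we obtain $W\le14D$ with probability at least $1-e^{-D}\ge1-e^{-t}$. This inequality contains both claims of (b). ∎
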